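# Efficient Compromises at the Edge of Stability: Gradient Descent on the Norm–Sharpness Frontier

Claude

*Autonomous unpublished manuscript*

## Abstract

Large learning rates make gradient descent accept a larger parameter norm in exchange for lower sharpness. We ask whether it overpays: could another interpolating solution be both smaller and flatter? For shallow diagonal linear networks with small initialization, we prove in two settings that asymptotically none can. For Gaussian data with many more features than samples, gradient descent converges to a solution whose product of squared norm and sharpness attains the universal lower bound. We compute both factors as functions of the learning rate $\eta$. Above an explicit critical value, the sharpness is $2/\eta$ and the squared norm is $2\eta\|\mathbf y\|_2^2$ to leading order, where $\mathbf y$ is the label vector. For a single positive data point in any dimension, every learning rate schedule that stays below $3\sqrt3/2-1$ times the critical rate is efficient, and this constant is sharp.

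## 1. Introduction

Among the many solutions that fit the training data, *gradient descent (GD)* selects one according to its implicit bias. With small initialization and small learning rate, it favors low parameter norm (Woodworth et al., 2020; Chou et al., 2023). With a large learning rate $\eta$, it operates at the *Edge of Stability (EoS)* (Cohen et al., 2021) and generically cannot converge to a solution of sharpness above $2/\eta$ (Ahn et al., 2022).

Matveev et al. (2025) observed that these two biases conflict. In their experiments, once $\eta$ passes a critical value, the final sharpness falls like $2/\eta$ and the final norm rises roughly linearly. As a model they study the diagonal linear network with loss

$$\mathcal L(\mathbf w)=\tfrac12\|\mathbf X\mathbf w^{\odot2}-\mathbf y\|_2^2,\tag{1}$$

where $\mathbf X\in\mathbb R^{m\times d}$ has columns $\mathbf x_1,\dots,\mathbf x_d$, which we call features. Here GD reads

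$$w_{i,t+1}=w_{i,t}\big(1+2\eta\langle\mathbf x_i,\mathbf r_t\rangle\big),\qquad \mathbf r_t=\mathbf y-\mathbf X\mathbf w_t^{\odot2}.\tag{2}$$

On the solution set $\mathcal M=\{\mathcal L=0\}$, the competing quantities are

$$N(\mathbf w)=\|\mathbf w\|_2^2=\|\mathbf w^{\odot 2}\|_1,\qquad S(\mathbf w)=\|\nabla^2\mathcal L(\mathbf w)\|=4\|\mathbf X\mathbf D_{\mathbf w}\|^2 .$$

We refer to them as norm and sharpness.

Two conflicting objectives invite a question: *is the compromise found by GD efficient?* We call $\mathbf w\in\mathcal M$ *efficient* if no point of $\mathcal M$ improves one of $N$ and $S$ without worsening the other. In the two-dimensional example of Matveev et al., every solution is efficient, so the question does not arise. In higher dimensions the efficient solutions form a thin subset of $\mathcal M$, and stability alone gives no reason for an oscillating trajectory to end there.

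### 1.1. Contribution

(i) **Efficiency on Gaussian data:** For up to $d^{c}$ samples, with a small constant $c>0$, GD converges from small random initialization to an asymptotically efficient solution. This holds both below and above the critical learning rate (Theorem 2.1).

(ii) **The trade-off curve:** We determine the final norm, the final sharpness and the critical learning rate to leading order. In the EoS regime, GD asymptotically solves $\min\{N(\mathbf w):\mathbf w\in\mathcal M,\ S(\mathbf w)\le2/\eta\}$, and its norm is linear in $\eta$.

(iii) **A sharp result for one data point:** In any fixed dimension, efficiency holds for arbitrary learning rate schedules up to a sharp threshold (Theorem 3.2). The corresponding statement fails for general data with two samples (Remark 3.3).

### 1.2. Notation and Outline

We write $\mathbf D_{\mathbf w}$ for the diagonal matrix with diagonal $\mathbf w$, and $\mathbf w^{\odot2}$ for the entrywise square. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix. Positive constants $c,C$ may change from line to line.

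Section 2 treats Gaussian data, Section 3 treats a single data point, and Section 4 discusses the results. Complete proofs are in the appendix.

### 1.3. Related Works

**Implicit Bias at Finite Learning Rates.** Nacson et al. (2022) relate stability to the norm of the predictor in diagonal networks. Even et al. (2023) show that the limit of GD minimizes a potential that depends on the whole trajectory, and Sanyal et al. (2026) analyze this potential at large learning rates. In the EoS regime these descriptions assume convergence and do not evaluate the resulting norm and sharpness. Like them, we start from the product form of (2). We track the weights on a logarithmic scale, as Berthier (2023) does for gradient flow.

**Convergence at the Edge of Stability.** Damian et al. (2023) show, under local assumptions, that GD follows projected descent on the *loss* subject to sharpness at most $2/\eta$. MacDonald et al. (2025) prove convergence near a solution manifold of codimension one. The closest global result is by Zhang & Karbasi (2024), for the parameterization $\mathbf w_+^{\odot2}-\mathbf w_-^{\odot2}$. It covers one sample, $d=2$, and learning rates up to at most about $1.12$ times the stability threshold. Our proofs use the cubic map studied by Chen et al. (2024). They also use a monotone quantity whose role resembles that of the gradient flow solution sharpness of Kreisler et al. (2023).

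**Norm versus Sharpness.** Matveev et al. (2025) identify the minimizers of $N$ and of $S$ for one sample, and compare GD numerically with the constrained norm minimizer for $d=2$. We know of no earlier result showing that GD reaches efficient solutions between the two extremes when inefficient ones exist.

## 2. Efficient Compromises

Every $\mathbf w\in\mathcal M$ satisfies $\mathbf y=(\mathbf X\mathbf D_{\mathbf w})\mathbf w$. This gives the elementary bound

$$N(\mathbf w)\,S(\mathbf w)\ge4\|\mathbf y\|^2 .\tag{3}$$

Equality forces every feature in the support of $\mathbf w$ to have the same inner product with $\mathbf y$. We show that GD asymptotically attains (3).

Let $\mathbf X$ have independent $\mathcal N(0,1)$ entries, and let $\mathbf y=\mathbf X\boldsymbol\beta+\sigma\mathbf g$ with independent $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I)$. The deterministic pair $(\boldsymbol\beta,\sigma)\neq\mathbf 0$ may depend on $d$. We assume that no feature stands out from the random correlations, that is,

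$$m\|\boldsymbol\beta\|_\infty^2=o\big((\|\boldsymbol\beta\|^2+\sigma^2)\log d\big)\qquad\text{as } d\to\infty.\tag{4}$$

For $m\le d$, this covers pure noise and the model $\boldsymbol\beta=\mathbf 1$, $\sigma=1$ of Matveev et al. It covers every $\boldsymbol\beta$ if $m=o(\log d)$.

We initialize at $\mathbf w_0=\alpha\mathbf v$ with independent $\mathbf v\sim\mathcal N(\mathbf 0,\mathbf I)$, and parameterize

$$\alpha^2=\|\mathbf y\|\,d^{-1-\kappa},\qquad \eta=\frac{\theta}{2\|\mathbf y\|\sqrt{2\log d}} .$$

Finally, let

$$H(z)=2z(1+z)\log(1+z)-z^2 .$$

Since $H'(z)=2(1+2z)\log(1+z)$, this is an increasing bijection of $[0,\infty)$.

**Theorem 2.1.** *Fix $\kappa\in(0,1)$ and $\theta\in(0,2)$, and put $z_\star=H^{-1}(\kappa\theta^2)$. There is $c>0$, depending only on $\kappa$, such that the following holds under (4) if $1\le m\le d^{c}$. With probability tending to one as $d\to\infty$, GD converges to some $\mathbf w_\infty\in\mathcal M$ with $S(\mathbf w_\infty)\le2/\eta$. Moreover, in probability,*

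$$\frac{N(\mathbf w_\infty)\,S(\mathbf w_\infty)}{4\|\mathbf y\|^2}\to1\qquad\text{and}\qquad\frac{\eta\,S(\mathbf w_\infty)}2\to\min\{z_\star,1\}.$$

*Proof sketch:* As long as the residual is nearly parallel to $\mathbf y$, the growth of a positively correlated feature is essentially a log-concave function of its correlation with $\mathbf y$. The weights therefore concentrate at one correlation level, which yields near equality in (3). This level solves an equation that forces it to decrease at every step, however the loss oscillates, and it stalls once the dynamics are stable. A bootstrap argument keeps the residual nearly parallel to $\mathbf y$ for all time. See Appendix B. □

By (3), any solution at least as flat as $\mathbf w_\infty$ has norm at least $(1-o(1))N(\mathbf w_\infty)$. The same holds with the two objectives exchanged.

The theorem also locates a phase transition at $\kappa\theta^2=H(1)=4\log2-1$. It lies in the admissible range of $\theta$ whenever $\kappa>\log2-\frac14$. Beyond it,

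$$S(\mathbf w_\infty)\sim\frac2\eta,\qquad N(\mathbf w_\infty)\sim2\eta\|\mathbf y\|^2\sim\min\Big\{N(\mathbf w):\mathbf w\in\mathcal M,\ S(\mathbf w)\le\frac2\eta\Big\}.$$

The initialization scale has dropped out of these formulas. In this model, the linear growth of the norm is exactly the cost that (3) attaches to a sharpness of $2/\eta$.

*Remark 2.2.* As $\theta\to0$, the asymptotic sharpness tends to $S_0=4\|\mathbf y\|\sqrt{2\kappa\log d}$. One might expect the transition at $\eta=2/S_0$, but it occurs at

$$\eta=\sqrt{4\log2-1}\cdot\frac2{S_0}\approx1.33\cdot\frac2{S_0}.$$

The reason is that finite steps already favor flatter features while GD escapes from the origin, before any oscillation begins.

## 3. An Elementary Study of a Single Data Point

Let now $m=1$, $y>0$ and $x_1>\dots>x_d>0$ with $d\ge2$ fixed, and let $\mathbf w_0=\alpha\mathbf 1$. Write

$$\mathcal E_j=\{\mathbf w\in\mathcal M:\operatorname{supp}(\mathbf w)\subset\{j-1,j\}\},\qquad 1\le j\le d.$$

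The set $\mathcal E_1$ consists of the norm minimizers. They lose stability at $\eta_c=1/(2yx_1)$.

**Lemma 3.1.** *The set of efficient solutions is $\mathcal E=\bigcup_j\mathcal E_j$.*

Thus $\mathcal E$ is one-dimensional, while $\mathcal M$ has dimension $d-1$. Put $\Theta=3\sqrt3/2-1\approx1.598$.

**Theorem 3.2.** *The following statements hold for all sufficiently small $\alpha>0$. The constants depend only on the data and on the stated learning rates or their bounds.*

*(i) Fix $0<\underline\eta\le\bar\eta<\Theta\eta_c$. If GD with any schedule $\eta_t\in[\underline\eta,\bar\eta]$ converges to $\mathbf w_\infty\in\mathcal M$, then $\operatorname{dist}(\mathbf w_\infty,\mathcal E)\le C\alpha^c$.*

*(ii) Fix a constant learning rate $\eta<\Theta\eta_c$ such that $4yx_j<2/\eta<4yx_{j-1}$ for some $j$, where $x_0=\infty$. Then GD converges to some $\mathbf w_\infty\in\mathcal M$. Except for countably many $\alpha$, we have $S(\mathbf w_\infty)\le2/\eta$ and $\operatorname{dist}(\mathbf w_\infty,\mathcal E_j)\le C\alpha^c$.*

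*(iii) Statement (i) fails for $d=3$ if $\Theta$ is replaced by any larger constant.*

*Proof sketch:* Below $\Theta\eta_c$, no weight changes sign. Then $\log w_{i,t}^2$ is a concave function of $x_i$, with curvature at least of order $\log(1/\alpha)$ after the escape from the origin. At most two neighboring weights survive. See Appendix C. □

Theorem 3.2 gives an example in which the compromise learns what both extremes miss. Suppose that the teacher is supported on a single index $1<j<d$ with $x_1<\Theta x_j$. Norm minimization selects index $1$, and sharpness minimization selects index $d$. As $\eta\uparrow1/(2yx_j)$, the stable part of $\mathcal E_j$ shrinks to the solutions representing the teacher. By (ii), GD with tuned $\eta$ and small generic $\alpha$ therefore recovers the teacher to any prescribed accuracy.

*Remark 3.3.* Statement (i) does not extend to arbitrary data. For

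$$\mathbf X=\begin{pmatrix}2&1&0\\0&0&2\end{pmatrix},\qquad\mathbf y=\begin{pmatrix}1\\1\end{pmatrix},$$

every solution has $S=8$ and $N=1+w_2^2/2$, so $\eta_c=1/4$. The two samples decouple. With $\eta=3/8$ and small generic $\alpha$, part (ii) shows that $(w_1,w_2)$ converges to a point with $w_2^2\ge2/3$. Now switch to $\eta=1/8$ at a sufficiently late time. Both residuals then decay geometrically by Lemma A.1(iii), and $w_2$ barely moves. The limit has $N\ge5/4$, although $N=1$ is available at the same sharpness.

## 4. Discussion

In the settings studied here, large learning rates restrict the set of solutions on which the norm bias acts, and GD asymptotically minimizes the norm among the solutions as flat as its own. One mechanism explains both theorems. Multiplicative updates select a narrow band of features, and the learning rate positions this band.

**Limitations.** Theorem 2.1 is asymptotic, its exponent $c$ is small, and (4) excludes individually detectable features. Both theorems restrict the learning rate to a bounded multiple of the critical one. We do not determine which general data sets lead to efficient limits at a constant learning rate, and we make no claim for deeper or nonlinear networks.

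# Supplement

## A. Auxiliary Results

Define

$$F_z(s)=s\big(1+z(1-s)\big)^2,\qquad M(z)=\frac{4(1+z)^3}{27z},\qquad V(\rho)=|\rho|+\rho^2\mathbf 1_{\rho<0},$$

and, for $a>-1$,

$$\omega(a)=\log(1+a)-\frac a{1+a}=a^2\int_0^1\frac{u\,du}{(1+au)^2}.$$

Then $\omega(a)/a^2$ is positive and decreasing, and $\omega(z\rho)$ is nondecreasing in $z\ge0$ as long as $z\rho>-1$.

**Lemma A.1.** *Let $0<\delta\le1/2$.*

*(i) If $0<z\le\bar z$, then $s\le F_z(s)\le M(\bar z)$ on $[0,1]$, and $F_{\bar z}(s)\le F_z(s)\le s$ on $[1,1+1/\bar z]$.*

*(ii) There are $c(\delta),C(\delta)>0$ with the following property. If $s_0\in[0.1,1.48]$ and $|s_{t+1}-F_{z_t}(s_t)|\le c(\delta)$ with $z_t\in[\delta,1.42]$, then $s_t\in[0.1,1.48]$ for all $t$. If moreover all $z_t\le1.26$, then $s_t\ge0.38$ for $t\ge C(\delta)$.*

*(iii) If $z\in[\delta,1-\delta]$ and $s\in[\delta,5/3]$, then $V(1-F_z(s))\le(1-\delta^2)V(1-s)$.*

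*Proof.* (i) On $[0,1+1/z]$, the function $F_z$ increases up to $s=(1+z)/(3z)$, where it equals $M(z)$, and then decreases. The claims follow by comparing the factors $1+z(1-s)$.

(ii) We have $M(1.42)<1.479$ and $F_{1.42}(1.48)>0.14$, as well as $M(1.26)<1.36$ and $F_{1.26}(1.37)>0.39$. By (i), in the two respective ranges of $z$, the intervals $[0.1,1.48]$ and $[0.38,1.37]$ are mapped into their interiors. The margin is uniform by compactness. In the second range, points of $(1.37,1.48]$ decrease by a fixed amount, while points of $[0.1,0.38)$ increase by a fixed amount and land below $1.36$. So the smaller interval is entered within $C(\delta)$ steps.

(iii) Put $\rho=1-s$. Then $\rho':=1-F_z(s)=(1-p)\rho$ with $p=sz(2+z\rho)\ge\delta^2$. If $p\le1$, the claim is immediate. Otherwise $\rho'$ and $\rho$ have opposite signs. Since $1+u\rho\ge1/3$ for $u\in[0,1]$,

$$p-1=s(2+\rho)-1-2s\int_z^1(1+u\rho)\,du\le s-\tfrac23\delta s\le(1-\delta^2)s .$$

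For $\rho<0$, this is the claim, because $V(\rho)=s|\rho|$. For $\rho>0$, it gives $V(\rho')\le(1-\delta^2)(1-\rho)\rho(1+\rho)\le(1-\delta^2)\rho$. □

**Lemma A.2.** *If the iterates (2) satisfy $\sum_t\|\mathbf r_t\|^2<\infty$ and the partial sums of $(\mathbf r_t)$ are bounded, then $\mathbf w_t$ converges to a point of $\mathcal M$.*

*Proof.* Put $\mathbf p_t=4\eta\sum_{k<t}\mathbf r_k$. The signs of the weights are eventually constant. By square summability, $w_{i,t}^2=c_{i,t}e^{\langle\mathbf x_i,\mathbf p_t\rangle}$ with $c_{i,t}\to c_i\ge0$. Any two limit points $\mathbf p,\mathbf p'$ of $(\mathbf p_t)$ solve $\sum_ic_ie^{\langle\mathbf x_i,\mathbf p\rangle}\mathbf x_i=\mathbf y$. Hence

$$\sum_ic_i\big(e^{\langle\mathbf x_i,\mathbf p\rangle}-e^{\langle\mathbf x_i,\mathbf p'\rangle}\big)\langle\mathbf x_i,\mathbf p-\mathbf p'\rangle=0 .$$

All terms are nonnegative, so all vanish. Thus the bounded sequence $\mathbf w_t^{\odot2}$ has only one limit point. □

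## B. Proof of Theorem 2.1

Set

$$c_0=\tfrac12\min\{\kappa,(1-\sqrt\kappa)^2,\tfrac1{40}\},\qquad\ell=\log d,\qquad\epsilon=d^{-c_0/3},\qquad K=\epsilon^{-1/6},$$

and assume $m\le d^{c_0/10}$. Constants in this section depend only on $\kappa$ and $\theta$, and all $o(1)$ terms are uniform in time. Since $H(z)>z^2$ for $z>0$ and $H(1.42)>4$, we have $z_\star<\min\{\sqrt\kappa\theta,1.42\}$.

### B.1. Rescaling

Let $\hat{\mathbf y}=\mathbf y/\|\mathbf y\|$ and $\lambda=2\eta\|\mathbf y\|=\theta/\sqrt{2\ell}$. Decompose

$$\lambda\mathbf x_i=z_i\hat{\mathbf y}+\lambda\boldsymbol\xi_i,\qquad\mathbf r_t/\|\mathbf y\|=\rho_t\hat{\mathbf y}+\mathbf e_t,\qquad\boldsymbol\xi_i,\mathbf e_t\perp\mathbf y .$$

We call $b_{i,t}=w_{i,t}^2/(\lambda\|\mathbf y\|)$ the *mass* of feature $i$, and put $n_t=\sum_ib_{i,t}$ and $s_t=\sum_ib_{i,t}z_i$. Then $b_{i,0}=v_i^2d^{-1-\kappa}/\lambda$, and

$$b_{i,t+1}=b_{i,t}\big(1+z_i\rho_t+\lambda\langle\boldsymbol\xi_i,\mathbf e_t\rangle\big)^2,\qquad\rho_t=1-s_t,\qquad\mathbf e_t=-\lambda\sum_ib_{i,t}\boldsymbol\xi_i .\tag{5}$$

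From now on $\mathbf I$ denotes the identity on $\mathbf y^\perp$, and $\mu(J)=\sum_{z_i\in J}v_i^2$.

### B.2. Properties of the Data

**Lemma B.1.** *The following hold on events of probability tending to one.*

*(i) We have $\max_i|z_i|\le\theta+o(1)$. For every fixed interval $J$ whose interior meets $(-\theta,\theta)$, we have $\mu(J)=d^{1-\inf_Jz^2/\theta^2+o(1)}$.*

*(ii) We have $\max_i\|\boldsymbol\xi_i\|\le K$, and every interval $J$ satisfies*

$$\Big\|\sum_{z_i\in J}v_i^2\boldsymbol\xi_i\Big\|+\Big\|\sum_{z_i\in J}v_i^2(\boldsymbol\xi_i\boldsymbol\xi_i^\top-\mathbf I)\Big\|\le K^2\sqrt{\mu(J)} .$$

*Proof.* Divide $\boldsymbol\beta$ and $\mathbf y$ by $(\|\boldsymbol\beta\|^2+\sigma^2)^{1/2}$ to obtain $\tilde{\boldsymbol\beta}$ and $\tilde{\mathbf y}\sim\mathcal N(\mathbf 0,\mathbf I_m)$. Given $\mathbf y$, the rows of $\mathbf X$ are independent with laws $\mathcal N(\tilde y_j\tilde{\boldsymbol\beta},\boldsymbol\Sigma)$, where $\boldsymbol\Sigma=\mathbf I_d-\tilde{\boldsymbol\beta}\tilde{\boldsymbol\beta}^\top$. So $(z_i)$ and $(\boldsymbol\xi_i)$ are conditionally independent.

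(i) For an independent $\gamma\sim\mathcal N(0,1)$, the vector $\mathbf X^\top\hat{\mathbf y}+(\gamma-\|\tilde{\mathbf y}\|)\tilde{\boldsymbol\beta}$ is standard Gaussian. By (4), this correction changes the $z_i$ by $o(1)$ in probability, uniformly in $i$. By slightly shrinking and enlarging $J$, it suffices to treat independent $z_i\sim\mathcal N(0,\lambda^2)$. The upper bounds then follow from the Gaussian tail and Markov's inequality. For the lower bound, the number of $i$ with $z_i\in J$ and $|v_i|\ge1$ is binomial with mean $d^{1-\inf_Jz^2/\theta^2+o(1)}\to\infty$. A diagonal argument over rational intervals gives a single sequence of events.

(ii) Condition on $\mathbf y$, $(z_i)$ and $\mathbf v$. Intervals select at most $d^2$ nonempty index sets. For a unit vector $\mathbf u\perp\mathbf y$, the vector $(\langle\boldsymbol\xi_i,\mathbf u\rangle)_i$ has law $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$, and $\boldsymbol\Sigma\preceq\mathbf I_d$. The mean of $\sum_{z_i\in J}v_i^2(\langle\boldsymbol\xi_i,\mathbf u\rangle^2-1)$ has modulus at most $\max_{z_i\in J}v_i^2$.

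Apply the Gaussian tail bound and the Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1), with a union bound over the index sets and a $1/4$-net of at most $9^m$ vectors $\mathbf u$. With probability $1-o(1)$, both norms are at most $C(m+\ell)(\sum_{z_i\in J}v_i^4)^{1/2}$ for all $J$, and $\max_i\|\boldsymbol\xi_i\|\le C\sqrt{m+\ell}$. Finally, $\|\mathbf v\|_\infty\le\sqrt{2\ell}$ with probability $1-o(1)$, and $(m+\ell)\sqrt\ell=o(K^2)$. □

We work on these events. Partitioning into short fixed intervals and applying (i) gives the following Laplace estimates. Let $P$ be $C$-Lipschitz on $I=[0,2]$ or $I=[-2,0]$, and put $\Psi(z)=P(z)-\kappa-z^2/\theta^2$. For every fixed $\delta>0$,

$$\sum_{z_i\in J}b_{i,0}d^{P(z_i)}\le d^{\sup_J\Psi+o(1)},\qquad\sum_{z_i\in I,\ |z_i-z|\le\delta}b_{i,0}d^{P(z_i)}\ge d^{\Psi(z)-o(1)} .\tag{6}$$

These bounds are uniform in $P$, in $J\subset I$, and in $z\in I$ with $|z|\le\theta$.

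### B.3. Dynamics Along the Labels

Put $\boldsymbol\nu_t=2\lambda\sum_{k<t}\mathbf e_k$. We will prove by induction on $T$ that

$$\sum_{t<T}\|\mathbf e_t\|^2\le\epsilon^{3/2}\qquad\text{and}\qquad\max_{t\le T}\|\boldsymbol\nu_t\|\le\epsilon^{3/4}.\tag{$A_T$}$$

As long as $\rho_k\in[-0.48,2]$ for $k<t$, we have $1+z\rho_k\ge0.04$ for $z\in[0,2]$. On this interval we may then define the concave functions

$$P_t(z)=\frac2\ell\sum_{k<t}\log(1+z\rho_k),\qquad\Psi_t(z)=P_t(z)-\kappa-\frac{z^2}{\theta^2}.$$

For $z_i\ge0$, let $\bar b_{i,t}=b_{i,0}d^{P_t(z_i)}$. Suppose in addition that $(A_T)$ holds, $t\le T$, and $\sum_{k<t}\rho_k^2\le C\ell$. Taylor expansion of the logarithm of (5) gives

$$\frac{b_{i,t}}{\bar b_{i,t}}=1+\langle\boldsymbol\xi_i,\boldsymbol\nu_t\rangle+q_{i,t}+O(K^2\epsilon^{3/2})=1+O(K\epsilon^{3/4}),\tag{7}$$

where

$$q_{i,t}=-2\lambda\sum_{k<t}\frac{z_i\rho_k}{1+z_i\rho_k}\langle\boldsymbol\xi_i,\mathbf e_k\rangle .$$

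Here $|q_{i,t}|\le CK\epsilon^{3/4}$ by Cauchy–Schwarz and $\lambda^2\ell\le2$. Let $T_0$ be the first time with $s_t\ge0.1$.

**Lemma B.2.** *Assume $(A_T)$. Then $\min\{T,T_0\}\le C\ell$, and the following hold for all $t\le T$.*

*(i) We have $\rho_t\in[-0.48,2]$ and $\sum_{k<t}\rho_k^2\le C\ell$, and $P_t$ is $C$-Lipschitz.*

*(ii) We have $n_t\le C$ and $\sum_{z_i<0}b_{i,t}\le d^{-c_0}$.*

*(iii) If $t\ge T_0$, then $s_t\ge0.1$ and $\sum_ib_{i,t}(z_i-\zeta_t)^2=o(1)$, for a nonincreasing sequence $(\zeta_t)$ satisfying*

$$\min\{z_\star,1\}-o(1)\le\zeta_t\le z_\star+o(1).$$

*(iv) We have $d^{-1-\kappa+P_t(z)}/\lambda\le d^{-c_0}$ for $0\le z\le\max_iz_i$.*

*Proof.* **Step 1: Escape from the origin.** Consider $t\le\min\{T,T_0,C_1\ell\}$ for a large constant $C_1$. Suppose inductively that $s_k\ge-d^{-\kappa/2}$ for $k<t$. Since $\theta<2$, every factor in (5) with $z_i<0$ has modulus at most $1+K\epsilon^{3/4}$. Hence $b_{i,t}\le2b_{i,0}$ for these $i$. Their total mass is at most $d^{-\kappa+o(1)}$, which gives $s_t\ge-d^{-\kappa/2}$ and closes this induction.

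The features with $z_i\ge\theta/2$ start with total mass at least $d^{-2}$ and grow by a fixed factor per step. For large $C_1$, this forces $\min\{T,T_0\}<C_1\ell$.

For a small fixed $\delta$, the features with $z_i\le\delta$ keep total mass at most $d^{-\kappa/2}$. All other masses grow by factors between $1+\delta$ and $9$. Therefore, up to time $\min\{T,T_0\}$, we have $s_t\le1$, $n_t\le C$ and $\sum_t|s_t|\le C$. This proves (i) and (ii) during the escape.

In the rest of this step and in Steps 2–5, assume $T_0\le T$. With $\tau=2T_0/\ell$, the bound on $\sum_t|s_t|$ gives

$$P_{T_0}(z)=\tau\log(1+z)+O(1/\ell)\quad\text{in }C^1[0,2].$$

Since $c\le n_{T_0}\le C$, (6) and (7) imply $\max_{[0,\theta]}\Psi_{T_0}=o(1)$. The derivative of $(\kappa+z^2/\theta^2)/\log(1+z)$ has the sign of $H(z)-\kappa\theta^2$, so this ratio is minimal at $z_\star$. Consequently,

$$\tau=\frac{2z_\star(1+z_\star)}{\theta^2}+o(1),\qquad\Psi_{T_0}\le o(1)\ \text{ on }[0,2].\tag{8}$$

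**Step 2: A monotone quantity.** Define $\zeta_t\in(0,\sqrt\kappa\theta]$ as the unique zero of

$$\Omega_t(z):=\Psi_t(z)-z\Psi_t'(z)=\frac2\ell\sum_{k<t}\omega(z\rho_k)+\frac{z^2}{\theta^2}-\kappa .$$

The sum is nondecreasing in both $z$ and $t$. Comparing the equations for $\zeta_t$ and $\zeta_{t+1}$ gives

$$0\le\zeta_t^2-\zeta_{t+1}^2\le\frac{2\theta^2}\ell\,\omega(\zeta_{t+1}\rho_t)\le\frac{C\rho_t^2}\ell .\tag{9}$$

By (8), $\zeta_{T_0}=z_\star+o(1)$. We now prove by induction on $t\in[T_0,T]$ that

$$s_t\in[0.1,1.48],\qquad\zeta_t\ge\tfrac12\min\{z_\star,1\},\tag{10}$$

and that, for $T_0\le k<t$,

$$s_{k+1}=F_{\tilde\zeta_k}(s_k)+O(K\|\mathbf e_k\|)\quad\text{for some }\tilde\zeta_k=\zeta_k+o(1).\tag{11}$$

Both statements hold at $T_0$. Assume them up to time $t$.

From $\Omega_t(\zeta_t)=0$ and (10), we get $\sum_{k<t}\rho_k^2\le C\ell$. So (7) applies and $|P_t''|\le C$. Put $R=\frac2\ell\sum_{T_0\le k<t}\rho_k$, so that $P_t(z)\le P_{T_0}(z)+Rz$. Suppose $R\le-\delta$ for a fixed $\delta>0$. Then (8), together with (6) applied to $P_{T_0}(z)-\delta z$, would make the mass on $z_i\ge0$ tend to zero. This contradicts $s_t\ge0.1$. Hence $R\ge-o(1)$.

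**Step 3: Negatively correlated features.** Call a time $k\in[T_0,t)$ *large* if $\rho_k>0.62$, and put $E=\frac1\ell\sum_{k\text{ large}}\rho_k^2\le C$.

The inequality $\log|1+a|\le a$ holds for $a\ge-5/4$, and $\log|1+a|\le a+a^2/2$ holds for all $a$. Apply the second to (5) at large times, and the first at all other times. The linear terms are controlled by $R\ge-o(1)$ and $(A_T)$. We obtain $b_{i,t}\le b_{i,0}d^{Ez_i^2+o(1)}$ for $z_i<0$. By (6) and $\max_i|z_i|\le\theta+o(1)$,

$$\sum_{z_i<0}b_{i,t}\le d^{\max\{-\kappa,\ E\theta^2-1-\kappa\}+o(1)} .$$

By (11) and Lemma A.1(ii), only $O(1)$ large times have $\zeta_k<5/4$. So $E=o(1)$ if $\zeta_{T_0}<5/4$. Otherwise, let $k_1\le t$ be the last time with $\zeta_{k_1}\ge5/4$. We have $\Omega_{k_1}(5/4)\le0$, and $\omega(\frac54\rho)\ge\omega(\frac54)\rho^2$ for $\rho\in[0,1]$. Therefore

$$(\tau+2E)\,\omega(\tfrac54)\le\kappa-\frac{25}{16\theta^2}+o(1).$$

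Here $\omega(\frac54)>0.255$. Also $\theta^2\tau\ge\frac{45}8-o(1)$ by (8), because $z_\star\ge\frac54-o(1)$. Using $\theta^2<4$ and $\kappa<1$, we find

$$E\theta^2-1-\kappa\le\frac{4\kappa-25/16}{0.51}-\frac{45}{16}-1-\kappa+o(1)<-\frac1{40}.$$

In both cases, the mass on $z_i<0$ is at most $d^{-c_0}$.

**Step 4: Concentration.** We now know that $\sum_{z_i\ge0}\bar b_{i,t}z_i\le2$. Together with $\mu([\theta/2,2])\ge1$ and $P_t(z)\ge P_t'(0)z-Cz^2$, this bounds $P_t'(0)$ from above. It is bounded from below because $P_t'(0)=P_{T_0}'(0)+R$. Thus $P_t$ is $C$-Lipschitz.

The lower bound in (6) then yields $\Psi_t(\zeta_t)\le o(1)$. By concavity of $P_t$ and the definition of $\zeta_t$,

$$\Psi_t(z)\le\frac{\Psi_t(\zeta_t)}{\zeta_t}\,z-\frac{(z-\zeta_t)^2}{\theta^2}\le o(1)-\frac{(z-\zeta_t)^2}{\theta^2}.$$

By the upper bound in (6), the mass outside any neighborhood of $\zeta_t$ of fixed radius is $o(1)$. Hence $n_t\le C$ and $\sum_ib_{i,t}(z_i-\zeta_t)^2=o(1)$.

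**Step 5: Closing the induction.** Let $t<T$. By (5) and Step 4,

$$s_{t+1}=s_t+\rho_t\sum_ib_{i,t}z_i^2(2+z_i\rho_t)+O(K\|\mathbf e_t\|),$$

and the sum equals $s_t\zeta_t(2+\zeta_t\rho_t)+o(1)$. The map $z\mapsto s_tz(2+z\rho_t)$ has derivative at least $0.008$ on $[0,2]$. So the $o(1)$ term can be absorbed by perturbing $\zeta_t$, which proves (11) for $k=t$. Lemma A.1(ii) gives $s_{t+1}\in[0.1,1.48]$.

Fix a small $\delta>0$. At times $k\ge T_0$ with $\zeta_k\le1-2\delta$, Lemma A.1(iii) gives

$$V(\rho_{k+1})\le(1-\delta^2)V(\rho_k)+CK\|\mathbf e_k\| .$$

These times are consecutive. By $(A_T)$, their total contribution to $\sum_{k\le t}\rho_k^2$ is at most $C(\delta)$. Now (9) implies $\zeta_{t+1}\ge\min\{z_\star,1-2\delta\}-o(1)$. This closes the induction. Since $\delta$ was arbitrary, it also completes the proof of (i)–(iii).

**Step 6: No dominant feature.** For every $t\le T$, (6) and $n_t\le C$ give $\Psi_t\le o(1)$ on $[0,\theta]$. So $P_t\le2\kappa+o(1)$ on $[0,\sqrt\kappa\theta]$. By concavity and $P_t(0)=0$, we get $P_t\le2\sqrt\kappa+o(1)$ on $[0,\max_iz_i]$. Since $1+\kappa-2\sqrt\kappa\ge2c_0$, this proves (iv). □

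### B.4. Dynamics Orthogonal to the Labels

**Lemma B.3.** *For all sufficiently large $d$ and every $T$, $(A_T)$ implies $(A_{T+1})$.*

*Proof.* **Step 1: Moment estimates.** Fix $t\le T$ and omit the time index where convenient. For $0\le j\le4$, the function $h(z)=z^jd^{-1-\kappa+P_t(z)}/\lambda$ is log-concave on $[0,\max_iz_i]$. Its superlevel sets $J_u=\{h>u\}$ are therefore intervals. By Cauchy–Schwarz and Lemma B.2,

$$K^2\int_0^{\max h}\sqrt{\mu(J_u)}\,du\le K^2\Big(\max h\cdot\sum_{z_i\ge0}\bar b_iz_i^j\Big)^{1/2}\le CK^2d^{-c_0/2}\le C\epsilon .$$

Integrating Lemma B.1(ii) over $u$ now shows, for polynomials $\psi$ of degree at most four with bounded coefficients, that

$$\Big\|\sum_{z_i\ge0}\bar b_i\psi(z_i)\boldsymbol\xi_i\Big\|+\Big\|\sum_{z_i\ge0}\bar b_i\psi(z_i)(\boldsymbol\xi_i\boldsymbol\xi_i^\top-\mathbf I)\Big\|\le C\epsilon .\tag{12}$$

By (7), Lemma B.2(ii) and $K^3\epsilon^{3/4}=o(1)$, it follows that

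$$\sum_ib_i\psi(z_i)\boldsymbol\xi_i\boldsymbol\xi_i^\top=\Big(\sum_ib_i\psi(z_i)\Big)\mathbf I+o(1).\tag{13}$$

Put $B_t=\lambda\sum_{k<t}|\rho_k|\,\|\mathbf e_k\|\le C\epsilon^{3/4}$. Minkowski's inequality and (12) give $(\sum_{z_i\ge0}\bar b_iq_i^2)^{1/2}\le CB_t$.

For $\psi$ of degree at most two, insert the expansion (7) into $\sum_ib_i\psi(z_i)\boldsymbol\xi_i$. The first two terms of (7) are evaluated by (12). The term containing $q_i$ is bounded by Cauchy–Schwarz and (12) for $\psi^2$. The remainder, the features with $z_i<0$, and the replacement of $\bar b_i$ by $b_i$ in the coefficient of $\boldsymbol\nu_t$ each cost $O(\epsilon)$, since $K^3\epsilon^{3/2}=\epsilon$. Hence

$$\Big\|\sum_ib_i\psi(z_i)(\boldsymbol\xi_i-\boldsymbol\nu_t)\Big\|\le C\epsilon+CB_t\Big(\epsilon+\sum_ib_i\psi(z_i)^2\Big)^{1/2}.\tag{14}$$

**Step 2: During the escape.** For $t\le\min\{T,T_0\}\le C\ell$, (14) with $\psi=1$ gives

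$$\|\mathbf e_t\|\le C\lambda\epsilon+C\lambda^2\sum_{k<t}\|\mathbf e_k\| .$$

By Grönwall's inequality, $\|\mathbf e_t\|\le C\lambda\epsilon$. This proves the lemma if $T\le T_0$.

**Step 3: After the escape.** Let $T>T_0$. For $T_0\le t\le T$ we have $c\le n_t\le C$. Put $\mathbf f_t=n_t^{-1}\sum_ib_{i,t}\boldsymbol\xi_i$, so that $\mathbf e_t=-\lambda n_t\mathbf f_t$. Step 2 gives $\|\mathbf f_{T_0}\|+B_{T_0}\le C\epsilon$, and (14) gives $\|\mathbf f_t\|\le C\epsilon^{3/4}$.

For $t<T$, let $\psi(z)$ be $2z+\rho_tz^2$ minus the constant that makes $\sum_ib_i\psi(z_i)=0$. Then $\sum_ib_i\psi(z_i)^2=o(1)$ by Lemma B.2(iii). Expanding (5) yields

$$n_{t+1}(\mathbf f_{t+1}-\mathbf f_t)=\rho_t\sum_ib_i\psi(z_i)\boldsymbol\xi_i+\lambda\sum_ib_i\big(2+2z_i\rho_t+\lambda\langle\boldsymbol\xi_i,\mathbf e_t\rangle\big)(\boldsymbol\xi_i-\mathbf f_t)\boldsymbol\xi_i^\top\mathbf e_t .$$

The first term is bounded by (14). By (13), the second equals $-\lambda^2\big(2n_t^2(1+\zeta_t\rho_t)\mathbf I+o(1)\big)\mathbf f_t$. Thus, with $a=1-c/\ell$ and some $\delta_d=o(1)$,

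$$\|\mathbf f_{t+1}\|\le a\|\mathbf f_t\|+|\rho_t|\,(C\epsilon+\delta_dB_t).\tag{15}$$

Iterate (15) and substitute into $B_t\le C\epsilon+\frac C\ell\sum_{T_0\le j<t}|\rho_j|\,\|\mathbf f_j\|$. This gives

$$B_t\le C\epsilon+\sum_{T_0\le k<t}h_k\,(C\epsilon+\delta_dB_k),\qquad h_k=\frac C\ell\sum_{k<j<T}a^{j-k-1}|\rho_k\rho_j| .$$

Since $2|\rho_k\rho_j|\le\rho_k^2+\rho_j^2$, we have $\sum_kh_k\le C\sum_{k<T}\rho_k^2\le C\ell$, independently of $T$. Grönwall's inequality gives

$$B_T\le C\ell\epsilon\,e^{C\delta_d\ell}=\epsilon\,d^{o(1)} .$$

Now (15) and Young's convolution inequality give $\sum_{t=T_0}^T\|\mathbf f_t\|^2\le\epsilon^2d^{o(1)}$. Then (14) with $\psi=1$ gives $\|\boldsymbol\nu_T\|\le\epsilon d^{o(1)}$. Together with Step 2 and $\boldsymbol\nu_{T+1}=\boldsymbol\nu_T+2\lambda\mathbf e_T$, these bounds imply $(A_{T+1})$. □

### B.5. Conclusion

Since $(A_0)$ is trivial, $(A_T)$ and Lemma B.2 hold for all $T$. The residuals are thus square summable. Their partial sums are bounded, because $\boldsymbol\nu_t$ and $\sum_{k<t}\rho_k=\ell P_t'(0)/2$ are. By Lemma A.2, $\mathbf w_t\to\mathbf w_\infty\in\mathcal M$.

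Let $\zeta=\lim_t\zeta_t$. Since $s_\infty=1$, Lemma B.2(iii) gives $n_\infty=1/\zeta+o(1)$ and $\sum_ib_{i,\infty}z_i^2=\zeta+o(1)$. By (13) and Cauchy–Schwarz,

$$2\eta\sum_iw_{i,\infty}^2\mathbf x_i\mathbf x_i^\top=\sum_ib_{i,\infty}(\lambda\mathbf x_i)(\lambda\mathbf x_i)^\top=\zeta\,\hat{\mathbf y}\hat{\mathbf y}^\top+o(1).\tag{16}$$

This matrix has the same nonzero eigenvalues as $\frac\eta2\nabla^2\mathcal L(\mathbf w_\infty)$. Hence

$$\frac{\eta S(\mathbf w_\infty)}2=\zeta+o(1),\qquad\frac{N(\mathbf w_\infty)}{2\eta\|\mathbf y\|^2}=n_\infty=\frac1\zeta+o(1).$$

This proves the first limit. By the bounds on $\zeta$ in Lemma B.2(iii), the second follows once we show $S(\mathbf w_\infty)\le2/\eta$.

For this we use the argument of Lee et al. (2016) and Ahn et al. (2022). Fix $(\mathbf X,\mathbf y)$ and let $G$ be the GD map. Let $U$ be the set of $\mathbf w\in\mathcal M$ such that $S(\mathbf w)>2/\eta$ and $DG(\mathbf w)$ is invertible. At these fixed points, $DG$ has an eigenvalue below $-1$. By the center-stable manifold theorem (Shub, 1987, Theorem III.7), each of them has a neighborhood in which all orbits that never leave lie on a submanifold of positive codimension. Countably many such neighborhoods cover $U$.

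If $U\ne\emptyset$, the polynomial $\det DG$ is nonzero almost everywhere, so preimages of null sets under $G$ are null. Therefore the initializations that converge to a point of $U$ form a null set, which $\mathbf w_0$ avoids almost surely. By (16), all eigenvalues of $\eta\nabla^2\mathcal L(\mathbf w_\infty)$ except the largest are $o(1)$. So $S(\mathbf w_\infty)>2/\eta$ would imply $\mathbf w_\infty\in U$. This completes the proof. □

## C. Proofs for Section 3

Put $u_i=x_iw_i^2/y$, $s=\sum_iu_i$ and $\rho=1-s$.

*Proof of Lemma 3.1.* On $\mathcal M$, the vector $\mathbf u$ ranges over all probability vectors, and

$$\Big(\frac S{4y},\frac Ny\Big)=\sum_iu_i\Big(x_i,\frac1{x_i}\Big).$$

The points $(x_i,1/x_i)$ lie on a strictly convex, decreasing curve. The efficient part of their convex hull is therefore the polygonal line through consecutive points. A point on an edge of this line can be represented only by the endpoints of that edge. □

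*Proof of Theorem 3.2.* With $z_{i,t}=2\eta_tyx_i$, GD reads $u_{i,t+1}=u_{i,t}(1+z_{i,t}\rho_t)^2$.

**(i)** Let $\bar z=\max\{1,\bar\eta/\eta_c\}$. The condition $\bar z<\Theta$ is equivalent to $M(\bar z)<1+1/\bar z$, and it implies $M(\bar z)<5/3$. If $s_t\le M(\bar z)$, all factors $1+z_{i,t}\rho_t$ thus lie in $[c,3]$. Moreover, $s_{t+1}=F_z(s_t)$, where $z\in[z_{d,t},z_{1,t}]$ solves

$$z(2+z\rho_t)=\frac1{s_t}\sum_iu_{i,t}z_{i,t}(2+z_{i,t}\rho_t).\tag{17}$$

By Lemma A.1(i) and induction, $s_t\le M(\bar z)$ for all $t$.

Let $T_0$ be the first time with $s_t\ge1/2$. It is finite, and $T_0\ge c\log(1/\alpha)$. For $t\ge T_0$ we have $s_t\ge c$, because $s_t$ decreases only from values above one, and only by a bounded factor.

Now $\log w_{i,t}^2$ is the value at $x_i$ of the function

$$x\mapsto2\log\alpha+2\sum_{k<t}\log(1+2\eta_ky\rho_kx).$$

Every summand is concave on $[0,x_1]$, and those with $k<T_0$ have second derivative at most $-c$. For $i<j<l$, write $x_j=\gamma x_i+(1-\gamma)x_l$. Strong concavity gives

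$$u_{i,t}^{\gamma}\,u_{l,t}^{1-\gamma}\le C\alpha^c\,u_{j,t}\qquad(t\ge T_0).\tag{18}$$

In particular, $\min\{u_{i,t},u_{l,t}\}\le C\alpha^c$ whenever $l\ge i+2$. So all entries of $\mathbf u_\infty$ outside one consecutive pair are at most $C\alpha^c$. Deleting them and rescaling the pair proves (i).

**(ii)** Here $z_{i,t}=z_i$, with $z_j<1$ and $z_i>1$ for $i<j$. Put

$$Q_t=\sum_{i<j}u_{i,t}\,u_{j,t}^{-z_i/z_j}.$$

The derivative of $z\mapsto\log(1+z\rho)/z$ is $-\omega(z\rho)/z^2$. Hence $Q_{t+1}\le e^{-c\rho_t^2}Q_t$. Let $T_1$ be the first time $t\ge T_0$ with $Q_t\le\delta$, for a small fixed $\delta>0$.

If $T_1<\infty$, then $\sum_{i<j}u_{i,t}\le C\delta$ for all $t\ge T_1$. The solution of (17) is then at most $(1+z_j)/2$, and Lemma A.1(iii) gives $\sum_{t\ge T_1}|\rho_t|\le C$. So GD converges to a point of $\mathcal M$, and every $u_i$ changes only by a bounded factor after $T_1$.

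If $T_1=\infty$, then $\sum_t\rho_t^2<\infty$. Thus $\log u_{i,t}-2z_i\sum_{k<t}\rho_k$ is bounded in $t$ for each $i$. Since $s_t\to1$, the partial sums of $(\rho_t)$ are bounded, and Lemma A.2 gives convergence.

Next let $l>j$. Each step before $T_0$ reduces $u_l/u_1$ by a fixed factor, so $u_{l,T_0}\le C\alpha^c$. For $T_0\le t<T_1$, some $i<j$ satisfies $u_{i,t}\ge c\,u_{j,t}^{x_i/x_j}$. Since $\gamma x_i<x_j$, (18) gives

$$u_{l,t}^{1-\gamma}\le C\alpha^c\,u_{j,t}^{1-\gamma x_i/x_j}\le C\alpha^c .$$

The remaining steps change $u_l$ by a bounded factor. Hence $u_{l,\infty}\le C\alpha^c$.

Finally, $\rho_{t+1}=(1-\eta S(\mathbf w_\infty)+o(1))\rho_t$ as $t\to\infty$. So $S(\mathbf w_\infty)>2/\eta$ is possible only if some $\rho_t$ vanishes. Each $\rho_t$ is a polynomial in $\alpha$ that equals one at $\alpha=0$, so this happens for at most countably many $\alpha$.

For all other $\alpha$, we have $\sum_iz_iu_{i,\infty}\le1=\sum_iu_{i,\infty}$. Together with the bounds for $l>j$, this forces $u_{j,\infty}\ge c$. Then (18) gives $u_{i,\infty}\le C\alpha^c$ for $i<j-1$, which proves (ii).

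**(iii)** Fix $\bar z\in(\Theta,2]$, so that $\bar z(M(\bar z)-1)>1$. Take $y=1$ and $\mathbf x=(1,1-\delta',\frac12)$ with a small fixed $\delta'>0$. We specify a schedule through $z=\eta_t/\eta_c\in[0.1,\bar z]$. Below, $o(1)$ refers to $\alpha\to0$.

Use $z=0.1$ until $s\ge0.35$, at which point $s<0.43$. One more step gives $s<0.5$ if $z=0.1$, and $s>0.55$ if $z=1$. Choose it so that $s=(1+\bar z)/(3\bar z)\in[0.5,0.55]$. At this time $u_2,u_3=o(1)$. A step with $z=\bar z$ therefore leads to $s=M(\bar z)+o(1)$.

The next step uses $z=1/((1-\delta')(s-1))$, which is admissible for small $\delta'$. It sets $u_2$ to zero permanently, and leaves $c\le u_1\le1/4$ and $0<u_3=o(1)$.

From then on, use a constant $z\in[1.4,1.5]$ for which no residual vanishes. Such a value exists because each later residual is a nonzero polynomial in $z$. The convergence argument of (ii) applies to the two remaining features, with $Q=u_1/u_3^2$. Since $Q$ starts above $\delta$ and changes by at most a bounded factor from the step that takes it below $\delta$ onward, we have $Q_\infty\ge c$. Stability of the limit gives $u_{3,\infty}\ge4/7$, and hence $u_{1,\infty}\ge c$. Every efficient solution has $u_1u_3=0$, so the limit stays a fixed distance from $\mathcal E$ as $\alpha\to0$. □
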